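# Exact Phase Transitions in Multilayer Spectral Graph Clustering under Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hero analyzed multilayer spectral graph clustering (SGC) for arbitrary clusters joined by dense, independent noise edges, and gave asymptotic bounds on a critical noise level. This paper removes the independence assumption and computes the critical level. The noise need only be invariant in law under relabeling the nodes inside each cluster. We locate the smallest Laplacian eigenvalues non-asymptotically, for any numbers of clusters and layers. The transition occurs when harmonic means of the cluster spectra no longer dominate the centered noise of each independent group of layers. For a fixed number of layers and comparably sized clusters, and nearly regular noise of degree $d$, the transition is sharp whenever $d\gg\log n$. The error term of order $\sqrt{d\log n}$ is shown to be optimal. We also identify the least favorable noise, which can lower the critical level for $K$ clusters by a factor of $K$.

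## I. Introduction

A multilayer graph records several kinds of relation on one set of nodes. A common way to cluster it is to average the layers with convex weights and apply spectral graph clustering (SGC) to the result. The basic question is how much between-cluster noise this procedure tolerates.

Chen and Hero [1] studied the question with no distributional assumption inside the clusters. Their main result [1, Theorem 2] states that the Laplacian eigenvectors are cluster-wise constant below a critical noise level and have zero cluster means above it. It bounds that level from both sides. The noise edges are assumed to be dense, independent of each other, and independent across layers.

Independence is a real restriction. A shared batch, venue or event creates many spurious edges at once. Such noise has large eigenvalues of its own, so the Laplacian is far from its expectation and perturbation around the expectation does not give the critical level.

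This paper makes two contributions. First, we determine the phase transition when the noise is only assumed to be exchangeable within clusters. This class contains the model of [1]. We obtain a formula in place of the two bounds, and it holds at finite size and for sparse noise. For $K\ge3$ clusters it shows that there are $K-1$ critical values, which corrects the single dichotomy stated in [1]. Second, we find the worst case of the formula over all dependence structures, and we show that its error term cannot be reduced.

Sec. II discusses earlier work and Sec. III defines the model. Sec. IV states the theorems. Sec. V gives examples and examines the layer weights, and Sec. VI concludes. The theorems are proved in the supplementary material.

## II. Related Work

The analysis in [1] extends the single-layer results of [2], [3]. Later work on multilayer stochastic block models treats optimal layer weights [4] and minimax rates [5]. Deng, Ling and Strohmer [6] showed that Laplacian bisection attains the exact recovery threshold of the two-block model. For two arbitrary clusters of equal size, Bhaskara et al. [7] proved exact recovery when the degrees and an eigenvalue gap exceed a constant times $\sqrt n$ plus the noise degree. All these results use independent noise edges within a layer. Deterministic guarantees such as [8] allow any noise, but give sufficient conditions rather than a threshold.

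Permutation-invariant noise was introduced by Makarychev, Makarychev and Vijayaraghavan [9], who used semidefinite programming to obtain a constant-factor approximation for balanced cut. We adopt a multilayer, $K$-cluster version of their model. We know of no earlier determination of the SGC threshold in it.

Our formula is related to the outlier equation of Benaych-Georges and Nadakuditi [10] for rotation-invariant perturbations of fixed rank. Here the rank is unrestricted and only permutations are available. Au et al. [11] proved that permutation-invariant matrices are asymptotically free over the diagonal. That result describes the bulk of the spectrum, whereas SGC depends on the extreme eigenvalues.

Our main tool is a matrix Hanson–Wright inequality for random permutations. Related inequalities cover linear matrix statistics of a permutation [12], scalar quadratic statistics [13], and matrix U-statistics of independent variables [14]. The proofs borrow several known ideas: Hoeffding's comparison of sampling with and without replacement [15], decoupling [16, Sec. 6.1], Rudelson's self-bounding argument [17], eigenvalue counting in the manner of the Birman–Schwinger principle, and the use of Talagrand's inequality for eigenvalues [18].

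## III. Multilayer Graph Model with Exchangeable Noise and Convex Layer Aggregation

### A. Multilayer graph model

There are $n$ nodes, divided into $K\ge2$ clusters $\mathcal V_1,\dots,\mathcal V_K$ of sizes $n_k\ge40$. The smallest and largest sizes are $n_{\min}$ and $n_{\max}$. Layer $\ell\in\{1,\dots,L\}$ has the symmetric nonnegative weight matrix
$$W^{(\ell)}=\operatorname{diag}\big(W^{(\ell)}_1,\dots,W^{(\ell)}_K\big)+F^{(\ell)}.$$
The within-cluster blocks $W_k^{(\ell)}$ are the signal. They are deterministic and otherwise arbitrary. The noise $F^{(\ell)}$ has zero diagonal blocks.

Let $P$ be the orthogonal projection onto cluster-wise constant vectors, let $Q=I-P$, and let $\mathcal H$ be the range of $Q$. Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\nu(\cdot)$ for the number of negative eigenvalues. A scalar added to a matrix means that multiple of the identity.

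### B. Multilayer signal plus exchangeable noise model

Let $\mathfrak S$ be the group of permutation matrices that preserve every cluster. The layers are divided into groups $\mathcal I_1,\dots,\mathcal I_R$, and we assume:

1. The tuples $(F^{(\ell)})_{\ell\in\mathcal I_r}$, $r=1,\dots,R$, are independent.
2. For every $r$ and $\Pi\in\mathfrak S$, the tuple $(\Pi F^{(\ell)}\Pi^T)_{\ell\in\mathcal I_r}$ has the same law as $(F^{(\ell)})_{\ell\in\mathcal I_r}$.

Independent layers correspond to $R=L$, while $R=1$ permits any dependence between layers. The noise of [1] satisfies both assumptions. So does any fixed noise graph after a uniformly random relabeling inside the clusters.

### C. Multilayer SGC via convex layer aggregation

Fix weights $w_\ell\ge0$ that sum to one. Let $\mathbf L^w$ and $\mathbf L_k^w$ be the Laplacians of $\sum_\ell w_\ell W^{(\ell)}$ and $\sum_\ell w_\ell W_k^{(\ell)}$. The columns of $Y\in\mathbb R^{n\times(K-1)}$ are orthonormal eigenvectors of $\mathbf L^w$, orthogonal to $\mathbf 1$, for $\lambda_2,\dots,\lambda_K$ in this order. Write $S_{2:K}=\lambda_2+\dots+\lambda_K$.

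SGC applies $K$-means to the rows of $Y$. If $QY=0$, the rows take $K$ distinct values, one on each cluster. If $PY=0$, all cluster centroids are at the origin. These are the two phases described in [1].

Fix nominal noise levels $t_{kk'}=t_{k'k}\ge0$ with $t_{kk}=0$, for instance the expected aggregated weights. Let $T$ be the $n\times n$ matrix equal to $t_{kk'}$ on $\mathcal V_k\times\mathcal V_{k'}$, and put $s_k=\sum_{k'}n_{k'}t_{kk'}$. Define
$$F_r=\sum_{\ell\in\mathcal I_r}w_\ell F^{(\ell)},\qquad F=\sum_rF_r,\qquad X_r=QF_rQ.$$
With $b_r$ the largest Euclidean norm of a row of $X_r$, set
$$\sigma=\sum_rb_r,\qquad \eta=\|(F-T)\mathbf 1\|_\infty+2\|(F-T)P\|.\tag{1}$$

The quantity $\eta$ measures only the irregularity of the noise degrees. If every node of $\mathcal V_k$ sends weight $(1\pm\varepsilon)n_{k'}t_{kk'}$ into $\mathcal V_{k'}$ for all $k,k'$, then $\eta\le3\varepsilon\max_ks_k$. For unweighted noise layers of maximum degree $d$ we have $\sigma\le2\sqrt d$, although $\|X_r\|$ can be as large as $d$.

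## IV. Performance Analysis of Multilayer SGC under Exchangeable Noise

This section contains four theorems. Theorem 1 gives matching conditions for success and breakdown. Theorem 2 turns them into critical noise levels and is the counterpart of [1, Theorem 2]. Theorem 3 identifies the least favorable noise. Theorem 4 shows that the error term is optimal.

### A. Breakdown condition for multilayer SGC

Let $0=\theta_1\le\dots\le\theta_K$ be the eigenvalues of $\operatorname{diag}(T\mathbf 1)-T$ on the range of $P$. These are the informative eigenvalues. We now define their competitors.

Put $e_{k,i}=\lambda_i(\mathbf L_k^w)+s_k$ for $2\le i\le n_k$, and sort all these numbers as $\mu_1\le\mu_2\le\cdots$. For $1\le j\le K-1$ and $z<\mu_j$, let $\mathbf h_j(z)$ be the diagonal matrix whose value on $\mathcal V_k$ is the harmonic mean
$$h_{j,k}(z)=\left[\frac1{n_k-1}\sum_{i=2}^{n_k}\frac1{\max\{e_{k,i},\mu_j\}-z}\right]^{-1}.\tag{2}$$
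Define
$$N_j(z)=\#\{i:\mu_i<z\}+\sum_{r=1}^R\nu\big(\mathbf h_j(z)-X_r\big),\qquad \rho_j=\sup\{z<\mu_j:N_j(z)<j\}.\tag{3}$$
In particular,
$$\rho_1=\sup\{z<\mu_1:\ \mathbf h_1(z)\succeq X_r\text{ for every }r\}.$$
The function $N_j$ is nondecreasing, and $\rho_1\le\dots\le\rho_{K-1}$. Since $\mathbf h_j(z)$ commutes with $\mathfrak S$, the $\rho_j$ do not depend on how any group's noise is labeled.

**Theorem 1 (general success and breakdown condition).** *There is an absolute constant $C$ such that, with*
$$\Delta=C\sigma\sqrt{(K+\log R)\log(nR)},$$
*the following hold with probability at least $1-n^{-2}$.*

*(a) For $1\le j\le K-1$, the eigenvalue $\lambda_{j+1}(\mathbf L^w)$ is within $\Delta+\eta$ of the $j$-th smallest of $\theta_2,\dots,\theta_K,\rho_1,\dots,\rho_{K-1}$.*

*(b) If $g=\rho_1-\theta_K>\Delta+\eta$, then $\|QY\|\le\eta/(g-\Delta-\eta)$.*

*(c) If $g=\theta_K-\rho_1>\Delta$, then the column space of $Y$ contains a unit vector $y$ with $\|Py\|\le2\eta/(g-\Delta)$.*

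The error $\Delta$ does not depend on the signal, and it depends on the noise only through row norms. If the noise is exactly regular, so that $\eta=0$, part (b) gives $QY=0$ and every node is classified correctly.

Some regularity is needed for cluster-wise constant eigenvectors. The projection $YY^T+\mathbf 1\mathbf 1^T/n$ commutes with $\mathbf L^w$ and is at distance $\|QY\|$ from $P$. Hence $\|Q\mathbf L^wP\|\le2\|\mathbf L^w\|\,\|QY\|$, and the matrix $Q\mathbf L^wP$ is made up of the centered noise degrees.

### B. Phase transitions under block-wise identical noise

Suppose that $t_{kk'}=t^w>0$ for all $k\ne k'$. Then $s_k=(n-n_k)t^w$ and $\theta_2=\dots=\theta_K=nt^w$. Let $\rho_j(t)$ be the value of (3) after $T$ and all the noise matrices are multiplied by $t/t^w$. The *critical values* are
$$t_j^*=\sup\{t\ge0:\rho_j(t)\ge nt\},\qquad1\le j\le K-1.$$
They depend on the signal and on the shape of the noise, but not on its scale. Set $t_0^*=-\infty$ and $t_K^*=\infty$.

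Let $t_j^0$ be the $j$-th smallest of the ratios $\lambda_i(\mathbf L_k^w)/n_k$, over all $k$ and $i\ge2$. For $t<t_1^0$, let $\bar{\mathbf h}(t)$ be the diagonal matrix whose value on $\mathcal V_k$ is
$$\bar h_k(t)=\left[\frac1{n_k-1}\sum_{i=2}^{n_k}\frac1{\lambda_i(\mathbf L_k^w)-n_kt}\right]^{-1}.$$
The supremum of an empty set of noise levels is taken to be $0$.

**Theorem 2 (block-wise identical noise).** *The following hold with probability at least $1-n^{-2}$.*

*(a) The partial eigenvalue sum satisfies*
$$\Big|S_{2:K}(\mathbf L^w)-\sum_{j=1}^{K-1}\min\{\rho_j,nt^w\}\Big|\le(K-1)(\Delta+\eta).$$
*If $t^w\ne t_j^*$, then $\rho_j-nt^w$ has the sign of $t_j^*-t^w$ and has absolute value at least $n_{\min}|t_j^*-t^w|$.*

*(b) Let $0\le j\le K-1$, and suppose that*
$$g=n_{\min}\min\{t^w-t_j^*,\ t_{j+1}^*-t^w\}>\Delta+\eta.$$
*Write $Y=[Y',Y'']$, where $Y'$ has $j$ columns. Then*
$$\max\{\|PY'\|,\ \|QY''\|\}\le\frac{\eta}{g-\Delta-\eta}.$$

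*(c) The first critical value is*
$$t_1^*=\sup\Big\{0\le t<t_1^0:\ \bar{\mathbf h}(t)\succeq\frac t{t^w}X_r\ \text{ for every }r\Big\}.\tag{4}$$
*Moreover, for $1\le j\le K-1$,*
$$\frac{t_j^0}{1+\max_r\|X_r\|/(n_{\min}t^w)}\le t_j^*\le t_j^0.\tag{5}$$

Below $t_1^*$, all columns of $Y$ are nearly cluster-wise constant. At each critical value, one such column is replaced by a column with nearly zero cluster means. Above $t_{K-1}^*$, all cluster centroids are near the origin. For $K=2$, the condition in (4) is the scalar inequality
$$\sqrt{\bar h_1(t)\bar h_2(t)}\ge\frac t{t^w}\max_r\|X_r\|.$$

To see the width of the transitions, fix $K$ and $R$, take clusters of comparable size, and put $d=nt^w$. Suppose the noise layers are unweighted and each is regular up to a factor $1+o(1)$. Then $\eta=o(d)$ and $\Delta=O(\sqrt{d\log n})$. Each transition therefore has relative width $o(1)$ as soon as $d\gg\log n$, whatever the dependence among the edges.

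### C. Phase transitions under the least favorable noise

For even cluster sizes, define *split noise of level $a$* as follows. Color a uniformly random half of each cluster red and the rest blue. Join two nodes in different clusters with weight $2a$ if they have the same color.

**Theorem 3 (least favorable noise).** *In the setting of Theorem 2, suppose that in each $F_r$ every node sends weight at most $\omega t^wn_k$ into $\mathcal V_k$, for all $k$. Then*
$$t_1^*\ge\sup\Big\{0\le t<t_1^0:\ \sum_{k=1}^K\frac{\omega n_kt}{\bar h_k(t)+\omega n_kt}\le1\Big\}.\tag{6}$$
*For every signal, equality holds if some $F_r$ is split noise of level $\omega t^w$.*

For regular noise, $\omega$ is the largest share of the aggregated noise contributed by one group. The right side of (6) uses no other information about the noise, and it is the best bound with that property.

### D. Optimality of the error term

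**Theorem 4 (optimal error term).** *Let $n\to\infty$, and let $d=d(n)$ be an integer with $\log n\le d\le n^{1/10}$ and $4d\mid n$. There are instances with $K=2$, $L=1$, equal cluster sizes and unweighted $d$-regular noise for which*
$$\eta=0,\qquad\sigma\le\sqrt d,\qquad\theta_2=2d,\qquad\rho_1\ge\theta_2+\tfrac1{40}\sqrt{d\log n},$$
*and yet $PY=0$ with probability tending to one.*

Thus, for fixed $K$ and $R$, the order $\sigma\sqrt{\log n}$ in Theorem 1 cannot be lowered in general. When $d$ is any constant multiple of $\log n$ in this range, the discrepancy is a constant fraction of $\theta_2$. So the requirement $d\gg\log n$ cannot be relaxed either.

## V. Examples and the Effect of the Layer Weights

### A. Independent edges

Consider the model of [1]: fixed $K$ and noise level, comparable cluster sizes, and independent noise entries with bounded fourth moments. Take $R=1$ and $T=\mathbb EF$. With probability $1-O(n^{-3/2})$, no entry of $F$ exceeds $n^{7/8}$. Truncation at that height changes each mean by $O(n^{-21/8})$. Bernstein's inequality, (F2) below, applied to the truncated matrix and to its row sums, gives $\|F-T\|+\eta=O(n^{7/8}\log n)$ with the same probability.

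Since $\sigma\le\|X_1\|\le\|F-T\|$, almost surely $\Delta+\eta=o(n)$, and (5) gives $t_j^*=(1-o(1))t_j^0$. This is the degenerate case of our result, in which Weyl's inequality would also suffice.

The bounds in [1] are $\min_kS_{2:K}(\mathbf L_k^w)$ divided by $(K-1)n_{\max}$ and by $(K-1)n_{\min}$. For $K=2$, the exact value $t_1^0=\min_k\lambda_2(\mathbf L_k^w)/n_k$ lies between them.

For $K\ge3$ the statement in [1] needs amendment. Take three equal complete clusters with unit weights, and lower the weights between two halves of the first cluster to $1/10$. Both bounds in [1] equal $13/40$, whereas $t_1^0=1/10$ and $t_2^0=11/20$. Between these two values, asymptotically, one column of $Y$ has zero cluster means and the other is cluster-wise constant. Neither phase of [1] applies.

### B. Dependent edges with the same marginals

Let every layer consist of $K$ equal complete clusters with edge weight $p$. In each layer, let each between-cluster pair have weight $2t^w$ with probability $1/2$, and weight $0$ otherwise. Here $\bar h_k(t)=n_k(p-t)$, so (5) and (6) give:

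| Dependence structure | Critical value $t_1^*$ |
|---|---|
| Independent edges | $(1-o(1))\,p$ |
| Split noise, independent across layers | $p/(1+(K-1)\max_\ell w_\ell)$ |
| The same split noise in every layer | $p/K$ |

All three models have the same expected Laplacian, and in each the transition has relative width $o(1)$. In the second model, uniform weights are optimal and give $pL/(L+K-1)$. This gain from aggregation cannot be seen from the aggregated noise level alone.

### C. Optimal layer weights

If the nominal levels are linear in $w$, then the margin $\rho_1-\theta_K$ is concave in $w$. Indeed,
$$1/\operatorname{tr}(A^{-1})=\min\{\operatorname{tr}(B^TAB):\operatorname{tr}B=1\}$$
is concave in $A\succ0$. So $h_{1,k}$ is jointly concave in $(w,z)$, and the constraints defining $\rho_1$ are convex. Also, $\theta_K$ is the largest eigenvalue of a linear function of $w$.

The weights with positive margin therefore form a convex set, and the best margin solves a convex program. This program uses the true clusters, so it is a benchmark for weight selection rather than an algorithm.

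## VI. Conclusion

We have computed the phase transitions of multilayer SGC for arbitrary clusters and nearly regular exchangeable noise, with an error term of optimal order. Dependence can only lower the critical level, and split noise lowers it the most. As in [1], our eigenvector bounds are in the spectral norm. They give recovery of every node when $\eta=0$. Entrywise bounds for $\eta>0$, and the treatment of strongly heterogeneous noise degrees, remain open in this model.

# Supplementary Material

The letter $C$ denotes absolute constants that may change from line to line. A permutation $\pi$ acts by $(\Pi y)_i=y_{\pi(i)}$. We use five published inequalities. In the first three, the matrices are $M\times M$.

**(F1)** [19, Theorem 4.1.1]. For fixed $A_i$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\Big\|\sum\epsilon_iA_i\Big\|\le\sqrt{2\log(2M)}\,\max\Big\{\Big\|\sum A_iA_i^T\Big\|,\Big\|\sum A_i^TA_i\Big\|\Big\}^{1/2}.$$

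**(F2)** [19, Theorem 6.1.1]. Let $A_i$ be independent, centered and symmetric, with $\|A_i\|\le a$ and $V=\|\sum\mathbb EA_i^2\|$. Then
$$\mathbb E\Big\|\sum A_i\Big\|\le\sqrt{2V\log(2M)}+\tfrac a3\log(2M),\qquad \mathbb P\Big(\Big\|\sum A_i\Big\|\ge s\Big)\le2Me^{-s^2/(2V+2as/3)}.$$

**(F3)** [19, Theorem 3.6.1], combined with $\log A\preceq A-I$. For independent symmetric $A_i$ and $\vartheta>0$,
$$\mathbb E\lambda_{\max}\Big(\sum A_i\Big)\le\vartheta^{-1}\Big[\log M+\lambda_{\max}\Big(\sum(\mathbb Ee^{\vartheta A_i}-I)\Big)\Big].$$

**(F4)** [20, Theorem 3.5]. Independent centered Euclidean vectors with $\|y_i\|\le a_i$ satisfy $\mathbb P(\|\sum y_i\|\ge s)\le2\exp(-s^2/(2\sum a_i^2))$.

**(F5)** The convex distance inequality for permutations [21, Theorem 5.1], extended to independent permutations in [22], has the following standard form. Let $\pi$ be uniform on a product of symmetric groups. Suppose that for every $\pi$ there are weights $a_i\ge0$ with $\sum a_i^2\le a^2$ such that
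$$f(\pi')\le f(\pi)+\sum_{i:\pi(i)\ne\pi'(i)}a_i\quad\text{for all }\pi'.$$
Then $\mathbb P(|f-\operatorname{med}f|\ge s)\le4e^{-s^2/(16a^2)}$.

### A. Proof of Theorem 1

We begin with two lemmas. For the first, let a finite index set be divided into $B$ cells of sizes $m_c\ge40$. Let $Q$ project onto the vectors that sum to zero on each cell. For symmetric $G=QGQ$, let $\tau(G)$ be the diagonal matrix equal to $\operatorname{tr}(G_{cc})/(m_c-1)$ on cell $c$. If $\Pi$ is a uniform cell-preserving permutation, then by symmetry
$$\mathbb E\,\Pi^TG\Pi=\tau(G)Q.\tag{S1}$$

**Lemma 1 (quadratic forms in a random permutation).** *Let $U=QU$ have $M$ columns and rows of norm at most $b$. Put $\beta=b\sqrt{\log(3B)\log(2M)}$. For every symmetric $G=QGQ$,*
$$\mathbb E\big\|U^T(\Pi^TG\Pi-\tau(G))U\big\|\le C\Big(\beta\,\|U^T\tau(G^2)U\|^{1/2}+\beta^2\|G\|\Big).$$

*Proof.* We may assume $b>0$.

*Step 1: independent rows.* Let $\Xi$ have independent rows $x_i^T$, each uniform among the rows of $U$ in the cell of $i$. Then $\mathbb Ex_i=0$, and $C_i=\mathbb Ex_ix_i^T$ depends only on the cell of $i$. For a symmetric matrix $\Gamma$ with rows $\Gamma_i$, put
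$$v(\Gamma)^2=\Big\|\sum_i\|\Gamma_i\|^2C_i\Big\|,\qquad\phi(\Gamma)=v(\Gamma)+\beta\|\Gamma\|.$$
Let $\kappa$ be the least number such that
$$\mathbb E\|\Xi^T\Gamma\Xi-\mathbb E\,\Xi^T\Gamma\Xi\|\le\kappa\beta\phi(\Gamma)\quad\text{for all symmetric }\Gamma.\tag{S2}$$
It is finite because $\Xi$ is bounded. We show that $\kappa\le C$.

Fix $\Gamma\ne0$, and write $v=v(\Gamma)$ and $\phi=\phi(\Gamma)$. By (F2), the diagonal part $\sum_i\Gamma_{ii}(x_ix_i^T-C_i)$ has expected norm at most $C\beta\phi$.

For a uniformly random index set $J$, the off-diagonal part equals $4\,\mathbb E_J\sum_{i\in J,\,l\notin J}\Gamma_{il}x_ix_l^T$. Let $\Xi'$ be an independent copy of $\Xi$. Replacing $x_l$ by $x_l'$ does not change the law of the inner sum. That sum then becomes the conditional expectation of $\Xi^T\Gamma\Xi'$ given $(x_i)_{i\in J}$ and $(x'_l)_{l\notin J}$. So the off-diagonal part has expected norm at most $4\,\mathbb E\|\Xi^T\Gamma\Xi'\|$.

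Put $y_i=\sum_l\Gamma_{il}x_l'$ and $S=\sum_i\|y_i\|^2x_ix_i^T$. Since $\Xi^T\Gamma\Xi'=\sum_ix_iy_i^T$, symmetrization given $\Xi'$, (F1) and Jensen's inequality yield
$$\mathbb E\|\Xi^T\Gamma\Xi'\|\le2\sqrt{2\log(2M)}\,\big(b^2\,\mathbb E\|\Gamma\Xi'\|^2+\mathbb E\|S\|\big)^{1/2}.\tag{S3}$$
We have $\|\mathbb E\,\Xi^T\Gamma^2\Xi\|=v^2$ and $\phi(\Gamma^2)\le\|\Gamma\|\phi$. Applying (S2) to $\Gamma^2$ gives
$$\mathbb E\|\Gamma\Xi'\|^2\le v^2+\kappa\beta\|\Gamma\|\phi\le(1+\kappa)\phi^2.\tag{S4}$$

To bound $\mathbb E\|S\|$, discard the indices with $\Gamma_i=0$, which contribute nothing, and set $\zeta_i=\|y_i\|^2/(b^2\|\Gamma_i\|^2)$. By (F4), $\mathbb P(\zeta_i\ge s)\le2e^{-s/2}$, so $\mathbb Ee^{\zeta_i/4}\le3$. Take $q=\log(3B)$ and $\vartheta=(4qb^4\|\Gamma\|^2)^{-1}$. Convexity of the exponential gives
$$\mathbb E\big[e^{\vartheta\|y_i\|^2x_ix_i^T}-I\,\big|\,\Xi'\big]\preceq\frac{e^{\vartheta b^2\|y_i\|^2}-1}{b^2}\,C_i\preceq\frac{\|\Gamma_i\|^2e^{\zeta_i/(4q)}}{b^2\|\Gamma\|^2}\,C_i.$$
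Let $E_c$ be the average of $e^{\zeta_i/(4q)}$ over cell $c$, with weights proportional to $\|\Gamma_i\|^2$. Jensen's inequality gives $\mathbb EE_c^q\le3$, and hence $\mathbb E\max_cE_c\le(3B)^{1/q}=e$. Because $C_i$ is constant on cells, (F3) given $\Xi'$ now yields
$$\mathbb E\|S\|\le4qb^4\|\Gamma\|^2\log M+4e\,qb^2v^2\le\frac{4e\,\beta^2\phi^2}{\log(2M)}.\tag{S5}$$
Combining (S3)–(S5) with the diagonal bound gives $\kappa\le C(1+\sqrt{1+\kappa})$. Thus $\kappa\le C$.

*Step 2: a coupling.* Independently in each cell, draw a uniformly random map from the cell to itself, and choose a uniform representative in each nonempty fiber. Let $\psi(i)$ be the representative of the fiber that contains $i$. Let $Z$ be the 0–1 matrix with $Z_{i,\psi(i)}=1$, drawn independently of $\Pi$.

Given the fibers, $\pi$ assigns distinct uniformly random values to the representatives. So $\pi\circ\psi$ is a uniform cell-preserving map, and $Z\Pi U$ has the law of $\Xi$. Also, $\psi\circ\psi=\psi$, and the law of $\psi$ is invariant under relabeling inside cells.

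For distinct $i,l,i',l'$ in a cell of size $m$, define
$$q_1=\mathbb P(\psi(i)=i)=1-(1-1/m)^m\ge1-1/e,\qquad q_2=\mathbb P(\psi(i')=i)\le1/39.$$
Let $p_1,p_2,p_3$ be the probabilities that $\psi$ maps $(i,l)$, $(i,l')$ and $(i',l')$, respectively, to $(i,l)$. Then $p_1\ge1-2/e$ and $p_2\le q_2$. Therefore
$$\alpha:=q_1-q_2\ge\tfrac12,\qquad\gamma:=p_1-2p_2+2p_3\ge\tfrac15.$$
We regard $\alpha$ and $\gamma$ as diagonal matrices that are constant on cells.

*Step 3: transfer.* The matrix $G^\circ=G-\tau(G)Q$ has traceless diagonal blocks. Let $D$ be diagonal, with $D_{ii}=\frac{m_c}{m_c-2}G^\circ_{ii}$ on cell $c$. Then $QDQ$ has the same diagonal as $G^\circ$. Hence
$$G^\circ=G_1+G_2+QDQ,$$
where $G_1$ consists of the off-diagonal blocks, and $G_2$ is block diagonal with zero diagonal and zero row sums. We claim that
$$\mathbb EZ^TG_1Z=\alpha G_1\alpha,\qquad\mathbb EZ^TDZ=\alpha D,\qquad\mathbb EZ^TG_2Z=\gamma G_2.\tag{S6}$$

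The first identity holds because different cells are independent and $\mathbb EZ$ acts as $\alpha$ on the range of $Q$. For the second, $Z^TDZ$ is diagonal, and its $i$-th entry has mean $q_1D_{ii}-q_2D_{ii}$.

For the third, fix $i\ne l$ in one cell. Since $\psi$ is idempotent, only pairs of the three kinds in Step 2 can be mapped to $(i,l)$. The entries of $G_2$ over these three kinds sum to $(G_2)_{il}$, $-2(G_2)_{il}$ and $2(G_2)_{il}$, where the second kind includes both $(i,l')$ and $(i',l)$. This gives the off-diagonal entries. The $(i,i)$ entry has mean zero, because the entries of $G_2$ sum to zero both over the pairs containing $i$ and over the pairs avoiding $i$.

Now let $\Gamma=\alpha^{-1}G_1\alpha^{-1}+\gamma^{-1}G_2+\alpha^{-1}D$, and realize $\Xi=Z\Pi U$. By (S6) and $Q\Pi U=\Pi U$,
$$\mathbb E[\Xi^T\Gamma\Xi\mid\Pi]=U^T(\Pi^TG\Pi-\tau(G))U.$$
The right side has mean zero by (S1). The construction gives $\|\Gamma\|\le C\|G\|$ and, in each cell, $\sum_i\|\Gamma_i\|^2\le C\sum_i\|G_{i\cdot}\|^2$. Hence $v(\Gamma)^2\le C\|U^T\tau(G^2)U\|$. Jensen's inequality and (S2) finish the proof. ∎

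The second lemma is deterministic.

**Lemma 2 (comparison of eigenvalue counts).** *Let $A\succ0$, $h\succ0$ and $X_1,\dots,X_R$ be symmetric operators on one Euclidean space. Let $\delta_r>0$ have sum $\delta$. Define the block operators*
$$\mathcal A=(X_rA^{-1}X_{r'})_{r,r'},\qquad\mathcal B=\bigoplus_rX_rh^{-1}X_r,\qquad\mathcal D=\bigoplus_r\delta_rI.$$

*(i) If $\mathcal A\preceq\mathcal B+\mathcal D$, then $\nu(A-\sum_rX_r+\delta/2)\le\sum_r\nu(h-X_r-\delta/2)$.*

*(ii) If $\mathcal B\preceq\mathcal A+\mathcal D$, then $\sum_r\nu(h-X_r+\delta/2)\le\nu(A-\sum_rX_r-\delta/2)$.*

*Proof.* Whenever $X_r(x-u_r)=\pm\delta_rv_r$, we have
$$|x^TX_rx-u_r^TX_ru_r|=\delta_r|(x+u_r)^Tv_r|\le\delta_r\|v_r\|^2+\tfrac{\delta_r}2\big(\|x\|^2+\|u_r\|^2\big).\tag{S7}$$

(i) Given $x$, put $v=(\mathcal B+\mathcal D)^{-1}(X_rx)_r$ and $u_r=h^{-1}X_rv_r$. Then $X_r(x-u_r)=\delta_rv_r$. Completing the square gives
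$$x^TAx\ge2\sum_rx^TX_rv_r-v^T\mathcal Av\ge v^T(\mathcal B+\mathcal D)v=\sum_r\big(u_r^Thu_r+\delta_r\|v_r\|^2\big).$$
Together with (S7), this yields
$$x^T\Big(A-\sum_rX_r+\frac\delta2\Big)x\ge\sum_ru_r^T\Big(h-X_r-\frac\delta2\Big)u_r.$$
The map $x\mapsto(u_r)_r$ is linear. On any subspace where the left side is negative definite, the map is injective and the right side is negative definite on its image. This proves (i).

(ii) Given $(u_r)_r$, put $v=(\mathcal A+\mathcal D)^{-1}(X_ru_r)_r$ and $x=A^{-1}\sum_rX_rv_r$. Then $X_r(u_r-x)=\delta_rv_r$, and
$$\sum_ru_r^Thu_r\ge2\sum_ru_r^TX_rv_r-v^T\mathcal Bv\ge v^T(\mathcal A+\mathcal D)v=x^TAx+\sum_r\delta_r\|v_r\|^2.$$
By (S7), $\sum_ru_r^T(h-X_r+\delta/2)u_r\ge x^T(A-\sum_rX_r-\delta/2)x$. We conclude as in (i). ∎

We now prove the theorem.

*Step 1: reduction.* Define
$$\widetilde{\mathbf L}=\bigoplus_k(\mathbf L_k^w+s_k)-T-\sum_rX_r.$$
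Since $QT=0$,
$$\mathbf L^w-\widetilde{\mathbf L}=\operatorname{diag}((F-T)\mathbf 1)-(F-T)P-P(F-T)Q,\qquad\text{so}\quad\|\mathbf L^w-\widetilde{\mathbf L}\|\le\eta.\tag{S8}$$
The matrix $\widetilde{\mathbf L}$ commutes with $P$ and annihilates $\mathbf 1$. On the range of $P$ its eigenvalues are $\theta_1,\dots,\theta_K$. On $\mathcal H$ it equals $H=H_0-\sum_rX_r$, where $H_0$ is the restriction of $\bigoplus_k(\mathbf L_k^w+s_k)$ and has eigenvalues $\mu_i$. We will show that, with probability at least $1-n^{-2}$,
$$|\lambda_j(H)-\rho_j|\le\Delta\qquad(1\le j\le K-1).\tag{S9}$$

Conjugating the $F_r$ by independent uniform $\Pi_r\in\mathfrak S$ preserves their joint law and does not change $b_r$ or $\rho_j$. We may therefore fix the $X_r$ and take
$$H=H_0-\widetilde X,\qquad\widetilde X=\sum_r\widetilde X_r,\qquad\widetilde X_r=\Pi_rX_r\Pi_r^T.$$
Discard the groups with $b_r=0$. If none remain, then $\rho_j=\mu_j$ and (S9) is immediate. Otherwise, for a large absolute constant $C_1$, set
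$$\delta=C_1\sigma\sqrt{(K+\log R)\log(nR)},\qquad c_r=b_r/\sigma,\qquad\delta_r=c_r\delta.$$

Fix $j$ and write $h(z)=\mathbf h_j(z)$. Let $H_0'$ be obtained from $H_0$ by raising every eigenvalue below $\mu_j$ to $\mu_j$. Put $H'=H_0'-\widetilde X$ and $N(z)=\sum_r\nu(h(z)-X_r)$. These counts are the same on $\mathcal H$ as on $\mathbb R^n$, and are unchanged when $X_r$ is replaced by $\widetilde X_r$. By the Cauchy–Schwarz inequality, (2) has derivative at most $-1$. Hence
$$h(z+y)\preceq h(z)-y\qquad(y\ge0,\ z+y<\mu_j).\tag{S10}$$

*Step 2: counting the eigenvalues of $H'$.* Fix $z\le\mu_j-2\delta$. Let $G=(H_0'-z)^{-1}$ on $\mathcal H$, extended by zero. Then $\|G\|\le1/(2\delta)$ and $\tau(G)=h(z)^{-1}$.

Apply Lemma 1 on $R$ copies of the node set, with $KR$ cells and the permutation $\bigoplus_r\Pi_r$, to
$$\mathbf G=(\sqrt{c_rc_{r'}}\,G)_{r,r'},\qquad U=\bigoplus_rc_r^{-1/2}X_r\Sigma_r^{-1/2},\qquad\Sigma_r=\delta X_r\tau(G^2)X_r+\delta_r.$$
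We have $\|\mathbf G\|=\|G\|$, $\tau(\mathbf G)=\bigoplus_rc_r\tau(G)$ and $\tau(\mathbf G^2)=\bigoplus_rc_r\tau(G^2)$. So $\|U^T\tau(\mathbf G^2)U\|\le1/\delta$. The rows of $U$ have norm at most $\sigma/\sqrt\delta$, so $\beta^2\le C\delta/C_1^2$.

For large $C_1$, the bound in Lemma 1 is at most $1/10$. With probability at least $0.9$, the norm there is then at most $1$. Multiply on both sides by $\bigoplus_r\Sigma_r^{1/2}$ and conjugate by $\bigoplus_r\Pi_r$ to obtain
$$\pm\Big[(\widetilde X_rG\widetilde X_{r'})_{r,r'}-\bigoplus_r\widetilde X_r\tau(G)\widetilde X_r\Big]\preceq\bigoplus_r\big(\delta\widetilde X_r\tau(G^2)\widetilde X_r+\delta_r\big).$$
For $x\ge2\delta$ we have $x^{-1}+\delta x^{-2}\le(x-\delta)^{-1}$ and $x^{-1}-\delta x^{-2}\ge(x+2\delta)^{-1}$. Therefore
$$\bigoplus_r\big(\widetilde X_rh(z-2\delta)^{-1}\widetilde X_r-\delta_r\big)\preceq(\widetilde X_rG\widetilde X_{r'})_{r,r'}\preceq\bigoplus_r\big(\widetilde X_rh(z+\delta)^{-1}\widetilde X_r+\delta_r\big).$$
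Lemma 2 on $\mathcal H$ with $A=H_0'-z$, followed by (S10), gives
$$\nu\big(H'-(z-\delta/2)\big)\le N(z+3\delta/2),\qquad\nu\big(H'-(z+\delta/2)\big)\ge N(z-5\delta/2).\tag{S11}$$

*Step 3: passing from $H'$ to $H$.* Let $\Phi$ project onto $j$ orthonormal eigenvectors of $H_0$ for $\mu_1,\dots,\mu_j$. By (S1),
$$\mathbb E\|\widetilde X_r\Phi\|_F^2=\operatorname{tr}\big(X_r^2\tau(\Phi)\big)\le2jb_r^2.$$
Thus $\mathbb E\|\widetilde X\Phi\|\le\sigma\sqrt{2K}$. Put $X^\flat=(I-\Phi)\widetilde X(I-\Phi)$. With probability at least $0.9$,
$$\|\widetilde X-X^\flat\|\le2\|\widetilde X\Phi\|\le\delta/4.\tag{S12}$$
On this event $\lambda_j(H)\le\mu_j+\delta/4$, because $\mu_1,\dots,\mu_j$ are eigenvalues of $H_0-X^\flat$.

Both $H_0-X^\flat$ and $H_0'-X^\flat$ commute with $\Phi$, and they agree on its kernel. So for $y<\mu_j$,
$$\nu(H_0-X^\flat-y)=\#\{i:\mu_i<y\}+\nu(H_0'-X^\flat-y).$$
Use this at $y=z\mp3\delta/4$, and apply (S12) and Weyl's inequality to both $H$ and $H'$. With (S11), we find that for each fixed $z\le\mu_j-2\delta$, with probability at least $0.8$,
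$$\nu\big(H-(z-\delta)\big)\le N_j(z+3\delta/2),\qquad\nu\big(H-(z+\delta)\big)\ge N_j(z-5\delta/2).$$

Taking $z=\rho_j-2\delta$ in the first inequality gives $\lambda_j(H)\ge\rho_j-3\delta$. If $\rho_j\le\mu_j-5\delta$, taking $z=\rho_j+3\delta$ in the second gives $\lambda_j(H)<\rho_j+4\delta$. Otherwise (S12) gives $\lambda_j(H)\le\mu_j+\delta/4<\rho_j+6\delta$. Each bound holds with probability at least $0.8$, so
$$|\operatorname{med}\lambda_j(H)-\rho_j|\le6\delta.$$

*Step 4: concentration.* Fix $(\pi_r)_r$. Take an $n\times j$ matrix of orthonormal eigenvectors for the $j$ smallest eigenvalues of $H$, and let $a_i$ be the norm of its $i$-th row. Then $\sum_ia_i^2=j$, and every unit vector $x$ in its column space has $|x_i|\le a_i$. For any other $(\pi'_r)_r$,
$$\big|x^T(\Pi_rX_r\Pi_r^T-\Pi_r'X_r\Pi_r'^T)x\big|=\big|x^T(\Pi_r-\Pi_r')X_r(\Pi_r+\Pi_r')^Tx\big|\le4b_r\sum_{i:\pi_r(i)\ne\pi_r'(i)}a_i,$$
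because $\|X_r(\Pi_r+\Pi_r')^Tx\|_\infty\le2b_r$. By the min–max principle, (F5) applies to $\lambda_j(H)$ with $a=4\sigma\sqrt K$. Take $s=\delta$ and a union bound over $j$. For large $C_1$, this proves (S9) with $\Delta=7\delta$.

*Step 5: conclusion.* Assume (S9). Part (a) follows from (S8) and Weyl's inequality on $\mathbf 1^\perp$.

Let $E=\mathbf L^w-\widetilde{\mathbf L}$ and $\Lambda=Y^T\mathbf L^wY$. Then
$$H\,QY=QY\Lambda-QEY.\tag{S13}$$
In case (b), $H\succeq\rho_1-\Delta>0$ and $0\preceq\Lambda\preceq\theta_K+\eta$. So $(\rho_1-\Delta)\|QY\|\le(\theta_K+\eta)\|QY\|+\eta$, which is the claim.

For (c), put $g'=(g-\Delta)/2$. We may assume $\eta<g'$, since the claim is otherwise trivial. There are two cases.

Suppose that $\lambda_K(\mathbf L^w)\ge\lambda_1(H)+g'$. A unit eigenvector $x\in\mathcal H$ for $\lambda_1(H)$ satisfies $\|(\mathbf L^w-\lambda_1(H))x\|\le\eta$. So $x$ is within $\eta/g'$ of the column space of $Y$. Its normalized projection $y$ onto that space has $\|Py\|\le\eta/g'$.

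Otherwise $\lambda_K(\mathbf L^w)<\theta_K-g'$. Let $u\perp\mathbf 1$ be a unit eigenvector of $\widetilde{\mathbf L}$ for $\theta_K$ in the range of $P$. Then $\|Y^Tu\|\le\eta/g'$. Complete $u$ to an orthonormal basis $O$ of $\operatorname{range}(P)\cap\mathbf 1^\perp$. The square matrix $O^TY$ has a singular value at most $\eta/g'$, and hence so does $PY=OO^TY$. ∎

### B. Proof of Theorem 2

Let $f_j(t)=\rho_j(t)-nt$. We first show that
$$f_j(t)\ge f_j(t')+n_{\min}(t'-t)\qquad(0\le t<t').\tag{S14}$$
Call $z$ *admissible* if $z<\mu_j$ and $N_j(z)<j$. Suppose that $z'=nt'+y$ is admissible at level $t'$, and put $z=nt+y+n_{\min}(t'-t)$. For all $k$ and $i$,
$$e_{k,i}(t)-z=\lambda_i(\mathbf L_k^w)-n_kt-y-n_{\min}(t'-t)\ge e_{k,i}(t')-z'.$$
So, in passing from $(t',z')$ to $(t,z)$, none of the differences $\mu_i-z$ and none of the harmonic means (2) decreases. The $X_r$ are multiplied by $c=t/t'\in[0,1)$, and $\nu(h-cX)\le\nu(h-X)$ for $h\succ0$. Hence $z$ is admissible at level $t$, which proves (S14).

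We have $f_j(0)\ge0$. For $t>t_j^0$ we have $\rho_j(t)\le\mu_j(t)<nt$. So $0\le t_j^*\le t_j^0$. Letting one of the two levels in (S14) approach $t_j^*$ gives the second assertion of (a). The first assertion follows from Theorem 1(a), because the $j$-th smallest number there is $\min\{\rho_j,nt^w\}$.

For (b), part (a) and (S9) give $\lambda_j(H)\le nt^w-g+\Delta$ if $j\ge1$, and $\lambda_{j+1}(H)\ge nt^w+g-\Delta$ if $j\le K-2$. Let $\Lambda'$ and $\Lambda''$ be the diagonal matrices of the eigenvalues belonging to $Y'$ and $Y''$. Weyl's inequality gives
$$\Lambda'\preceq nt^w-(g-\Delta-\eta),\qquad\|\Lambda''-nt^w\|\le\eta.$$
Since $P\widetilde{\mathbf L}Y'=nt^wPY'$, we have $PY'(\Lambda'-nt^w)=PEY'$. This gives the bound on $\|PY'\|$. By (S13),
$$(H-nt^w)QY''=QY''(\Lambda''-nt^w)-QEY''.$$
If $Y''$ is nonempty, the spectrum of $H$ is at distance at least $g-\Delta$ from $nt^w$. So $(g-\Delta)\|QY''\|\le\eta\|QY''\|+\eta$, which proves (b).

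For (c), the condition in (4) says exactly that $z=nt$ is admissible at level $t$ for $j=1$. This condition implies $f_1(t)\ge0$, and it follows from $f_1(t)>0$. By (S14), $f_1(t)>0$ for $0\le t<t_1^*$, so (4) holds.

Finally, $\mathbf h_j(z)\succeq\mu_j-z$. For $t<t_j^0$ this gives
$$\rho_j(t)\ge\mu_j(t)-\frac t{t^w}\max_r\|X_r\|\ge nt+n_{\min}(t_j^0-t)-\frac t{t^w}\max_r\|X_r\|.$$
The lower bound in (5) follows, and the upper bound was shown above. ∎

### C. Proof of Theorem 3

Fix $0\le t<t_1^0$. Let $\varphi$ be the vector equal to $\varphi_k=1/(\bar h_k(t)+\omega n_kt)$ on $\mathcal V_k$. The sum in (6) is $\xi=\omega t\sum_kn_k\varphi_k$.

Suppose that $\xi\le1$, and let $A=(t/t^w)F_r$. For $i\in\mathcal V_k$,
$$(A\varphi)_i\le\xi-\omega tn_k\varphi_k\le1-\omega tn_k\varphi_k=\bar h_k(t)\varphi_k.$$
Write $\varphi(i)$ for the value of $\varphi$ at node $i$. Since $A$ is symmetric and nonnegative, every $x$ satisfies
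$$x^TAx\le\sum_{i,l}A_{il}\,x_i^2\,\frac{\varphi(l)}{\varphi(i)}\le x^T\bar{\mathbf h}(t)x.$$
As $\bar{\mathbf h}(t)\succ0$ commutes with $Q$, it follows that $\bar{\mathbf h}(t)\succeq QAQ$. Formula (4) now gives (6).

Suppose instead that $\xi>1$ and that $F_r$ is split noise of level $\omega t^w$. Let $D$ be the diagonal $\pm1$ matrix of its colors. Then $F_r=\omega(T+DTD)$ and $X_r=\omega DTD$. For $x=D\varphi$,
$$x^T\Big(\bar{\mathbf h}(t)-\frac t{t^w}X_r\Big)x=(1-\xi)\sum_kn_k\varphi_k<0.$$
So the sets in (4) and (6) coincide. ∎

### D. Proof of Theorem 4

*The instance.* Let $m=n/2$ and $\varepsilon=\frac1{10}\sqrt{(\log n)/d}\le\frac1{10}$. By continuity, there is an $\alpha\in(3/2,2)$ with
$$\frac{1/2+\varepsilon}{\alpha-1}+\frac{1/2-\varepsilon}{2\alpha-1}=1.\tag{S15}$$
Call a fixed half $\mathcal S_k$ of each cluster *light*. Join two nodes of one cluster with weight $a=2\alpha d/m$ unless both are light. The cluster Laplacian is
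$$D_k-a\mathbf 1\mathbf 1^T+a\mathbf 1_{\mathcal S_k}\mathbf 1_{\mathcal S_k}^T,$$
where the diagonal matrix $D_k$ equals $\alpha d$ on light nodes and $2\alpha d$ elsewhere. Its nonzero eigenvalues are $\alpha d$, with multiplicity $m/2-1$, and $2\alpha d$, with multiplicity $m/2$.

The noise is a uniformly relabeled disjoint union of $m/d$ complete bipartite graphs $K_{d,d}$, each with one side in each cluster. With $t_{12}=d/m$, we have $s_k=d$, $\theta_2=2d$, $\eta=0$, $\sigma\le\sqrt d$ and $\|X_1\|\le d$.

*The value of $\rho_1$.* By (S15),
$$\frac d{h_{1,k}(2d)}\le\frac12\Big(\frac1{\alpha-1}+\frac1{2\alpha-1}\Big)\le1-\frac\varepsilon2.$$
Every difference $e_{k,i}-2d$ is at least $d/2$. Increasing $z$ from $2d$ to $2d+\varepsilon d/4$ therefore multiplies each difference by at least $1-\varepsilon/2$. So $h_{1,k}(2d+\varepsilon d/4)\ge d$, and $\rho_1\ge2d+\varepsilon d/4$, as claimed.

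*Unbalanced components.* Call a copy of $K_{d,d}$ *unbalanced* if each of its sides has more than $(1/2+\varepsilon)d$ light nodes. Reveal the nodes of the first $\lfloor m/d^2\rfloor$ copies one at a time. Each is light with conditional probability at least $p=1/2-1/d$. The indicators thus dominate independent Bernoulli($p$) variables.

Let $l=\lfloor(1/2+\varepsilon)d\rfloor+1$. The standard entropy lower bound for binomial probabilities, with relative entropy bounded by the $\chi^2$ divergence, gives for large $n$
$$\mathbb P(\operatorname{Bin}(d,p)=l)\ge\frac1{d+1}\exp\Big(-\frac{d(\varepsilon+2/d)^2}{p(1-p)}\Big)\ge\frac{n^{-1/5}}3.$$
So the number of unbalanced copies dominates a binomial variable with at least $n^{4/5}/3$ trials and success probability $n^{-2/5}/9$. With probability tending to one, there are at least five.

*An uninformative eigenvector.* Put $D=D_1\oplus D_2$. For an unbalanced copy with sides $\mathcal B_1,\mathcal B_2$, equation (S15) gives $\gamma_k:=\sum_{i\in\mathcal B_k}(D_{ii}-d)^{-1}>1$. Define $x_i=\gamma_k^{-1}(D_{ii}-d)^{-1}$ on $\mathcal B_k$, and $x_i=0$ elsewhere. Then
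$$x^T(D-d-F)x=\gamma_1^{-1}+\gamma_2^{-1}-2<0.$$

Different copies share no nodes and no noise edges. This quadratic form is therefore negative definite on a five-dimensional space. That space contains a nonzero vector orthogonal to the indicators of $\mathcal V_1,\mathcal V_2,\mathcal S_1,\mathcal S_2$. This vector lies in $\mathcal H$, and on it the form equals that of $\mathbf L^w-2d$. Hence $\lambda_1(H)<\theta_2$.

Since $\eta=0$, we have $\mathbf L^w=\widetilde{\mathbf L}$. Every eigenvector orthogonal to $\mathbf 1$ for $\lambda_2(\mathbf L^w)$ then lies in $\mathcal H$, so $PY=0$. ∎
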